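# A Converse to the Log-Determinant Entropy Bound for Binary Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-determinant relaxation of Wainwright and Jordan bounds the entropy of a binary Markov random field (MRF) from above by a function of its covariance matrix. This paper asks when a large covariance determinant forces a large entropy. We show that there is a sharp threshold at $1/n$, where $n$ is the number of spins. For every $\beta>0$, any pairwise MRF with covariance determinant at least $n^{-1+\beta}$ has entropy $(1-o(1))\,n\log 2$, whatever its graph and coupling strengths. In contrast, there are pairwise MRFs with determinant at least a constant times $1/n$ whose entropy is only $O(\log n)$. The proof combines a rounding scheme that matches moments exactly with a minimax problem in optimal experimental design. The rounding scheme also gives a new inner bound on the marginal polytope, and reduces membership in this polytope to one submatrix whose size depends only on the determinant.**

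***Index Terms*—Log-determinant relaxation, marginal polytope, Markov random field, maximum entropy, optimal design.**

## I. Introduction

Variational inference in a binary Markov random field involves two intractable objects. One is the marginal polytope of realizable first and second moments. The other is the largest entropy compatible with given moments. Wainwright and Jordan [1] replaced the first by a semidefinite outer bound and the second by a Gaussian upper bound, a log-determinant of the covariance matrix. They left open how these two approximations interact.

We study whether the Gaussian bound has a converse. For $n$ spins in $\{-1,+1\}$, the covariance determinant is at most one. *How large must it be to guarantee that the entropy is large?*

For arbitrary distributions no value suffices: a random row of a Hadamard matrix gives uncorrelated spins with logarithmic entropy. A pairwise MRF, however, maximizes entropy given its moments, so determinant one forces it to be uniform. Perturbative expansions [3], [4] suggest that the entropy lost relative to the uniform distribution is roughly $-\frac12\log\det\operatorname{cov}(X)$. One might therefore expect that the determinant must be exponentially small before a constant fraction of the entropy can be lost.

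The actual threshold is $1/n$, and essentially all of the entropy can disappear there.

- If $\det\operatorname{cov}(X)\ge n^{-1+\beta}$, then a pairwise MRF has entropy at least $n\log2-O_\beta(n^{1-\beta/8})$ (Theorem 1).
- There are pairwise MRFs with $\det\operatorname{cov}(X)\ge c/n$ and entropy $O(\log n)$ (Theorem 2).

We know of no earlier lower bound on the maximum entropy in terms of the determinant. The closest work is by Li and Risteski [5], who construct distributions of entropy $\Omega(n)$ that match prescribed correlations up to constant factors. Theorem 2 shows that no such guarantee is possible for exact matching, and Theorem 1 gives a regime in which exact matching permits almost full entropy. Albanna *et al.* [6] exhibit linear growth of the maximum entropy for systems with homogeneous statistics. Beyler and Bach [7] observe that the bound of [1] is loose even for independent spins, and develop a different upper bound. Inner bounds on the marginal polytope are known from semidefinite rounding [8], [9]; we compare with them in Section III-B.

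Our proofs use several existing ideas. The rounding scheme is a stopped and recalibrated version of Qaqish's conditional linear family [10]. We control leverages through the optimality condition for D-optimal designs of Kiefer and Wolfowitz [11]. We interpolate between principal minors using the softmax extension of Gillenwater *et al.* [12]. The extremal example uses the hashing property of random subset sums [13].

Section II fixes notation. Section III develops the rounding scheme and its first consequences. Section IV proves the entropy bound above the threshold, and Section V shows that the threshold is attained. The longer proofs are in the Appendix.

## II. Background and Problem Setup

### A. Moment Matrices and Maximum Entropy

We append a constant coordinate $x_0=1$ to each $x\in\{-1,+1\}^n$, and write $V=\{0,1,\dots,n\}$. Logarithms are natural, and $h(u)$ denotes the entropy of one spin with mean $u$.

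The *moment matrix* of a distribution $p$ is $M(p)=\mathbb E_p[XX^T]$. It has unit diagonal, and $\det M(p)=\det\operatorname{cov}_p(X_1,\dots,X_n)$. The marginal polytope $\mathrm{MARG}(K_n)$ is the set of all such matrices. On it we define

$$H^*(M):=\max\{H(p): M(p)=M\}. \tag{1}$$

This is the negative conjugate dual $-A^*$ of [1]. By compactness, it is upper semicontinuous.

When $M$ is in the interior of the polytope, the maximizer in (1) is a pairwise MRF, that is, a distribution $2^{-n}e^{f(x)}$ with $f$ a quadratic polynomial. Conversely, every pairwise MRF is the maximizer for its own moments [2, Ch. 3]. In spin coordinates, the Gaussian bound of [1] reads

$$H^*(M)\le \frac12\log\det\Big(\operatorname{cov}(X)+\frac13I\Big)+\frac n2\log\frac{\pi e}{2}. \tag{2}$$

### B. Linear Prediction

Let $M\succ0$. For disjoint sets $S$ and $U$, we write

$$M_{U|S}=M_{UU}-M_{US}M_{SS}^{-1}M_{SU}$$

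for the Schur complement. It is the error covariance of the best linear predictor of $X_U$ from $X_S$. Consequently, in the semidefinite order it is increasing, concave and homogeneous in $M$, and decreasing in $S$. Its smallest eigenvalue is at least that of $M$. If $M$ has unit diagonal, then every principal minor and every $\det M_{U|S}$ lies in $[\det M,1]$.

For $M$ with unit diagonal and $j\notin S$, the predictor of $x_j$ and the variance that it explains are

$$m_j(x)=M_{jS}M_{SS}^{-1}x_S,\qquad \rho_{j|S}=1-M_{j|S}.$$

The Cauchy–Schwarz inequality gives

$$m_j(x)^2\le \rho_{j|S}\cdot x_S^TM_{SS}^{-1}x_S. \tag{3}$$

We call the last factor the *leverage* of $x$. Our first lemma says that a large determinant leaves few variables predictable.

**Lemma 1:** Let $\Sigma\succ0$ be indexed by $U$ and have diagonal entries at most one. Put $\ell=-\log\det\Sigma$ and $\lambda=\lambda_{\min}(\Sigma)$. Then $\lambda\ge e^{-1-\ell}$. Moreover, for $a\ge0$ and $\eta\in(0,1)$,

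$$\#\{j: (\Sigma+aI)_{j|U\setminus j}<1-\eta\}\le\frac{2\ell}{\eta(\lambda+a)}.$$

The proof is in Appendix A.

## III. Exact Realization of Moments

### A. Sequential Rounding

Let $M\succ0$ have unit diagonal. Fix a set $S\ni0$ and an ordering of $T=V\setminus S$. Put $\Sigma=M_{T|S}$ and

$$r_j=\Sigma_{jj}-\Sigma_{j|\{i\in T:\ i\text{ precedes }j\}}.$$

Thus $r_j$ is the additional variance of $x_j$ explained by its predecessors in $T$.

**Lemma 2 [Extension]:** Let $\zeta\in(0,1/2]$, and let $X_S$ be a spin vector with $X_0=1$ and moment matrix $M_{SS}$. Suppose that

- (a) $|m_j(X_S)|\le1-2\zeta$ almost surely, for all $j\in T$;
- (b) $\sum_{j\in T}\exp\{-\zeta^3/(32r_j)\}\le\lambda_{\min}(\Sigma)/8$, where terms with $r_j=0$ are zero.

Then $X_S$ extends to a spin vector $X$ with moment matrix exactly $M$, such that

$$H(X_T\mid X_S)\ \ge\ \sum_{j\in T}\Big(\mathbb E\,h(m_j)-\frac{r_j}{\zeta}\Big)\ \ge\ |T|\log2+\frac1\zeta\log\det M. \tag{4}$$

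The construction, given in Appendix B, draws each spin with mean equal to a running linear prediction. It freezes the predictions if one of them drifts too far. The coefficients are calibrated so that freezing causes no error in the moments.

### B. An Inner Bound on the Marginal Polytope

Taking $S=\{0\}$ gives a counterpart to both relaxations of [1]: an inner bound on the polytope, on which a log-determinant bounds the entropy from below.

**Proposition 1:** Let $\zeta\in(0,1/2]$. Let $M\succ0$ have unit diagonal and means $|M_{0j}|\le1-2\zeta$ for $j\ge1$. Let $R$ be the associated $n\times n$ correlation matrix. If

$$\max_j\,(R^{-1})_{jj}\le1+\kappa,\qquad \kappa:=\frac{\zeta^3}{32\log(8n^2/\zeta)},$$

then $M\in\mathrm{MARG}(K_n)$ and

$$H^*(M)\ge\sum_{j=1}^nh(M_{0j})+\frac1\zeta\log\det R.$$

*Proof:* Each $r_j$ is at most one minus the variance of $j$ given its predecessors, computed from $R$. Hence $r_j\le1-1/(R^{-1})_{jj}\le\kappa$ and $\sum_jr_j\le-\log\det R$.

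Also, $\Sigma_{jj}\ge2\zeta$ and $\lambda_{\min}(R)\ge1/\operatorname{tr}R^{-1}\ge1/(2n)$. Thus $\lambda_{\min}(\Sigma)\ge\zeta/n$, and Lemma 2 applies. □

For zero means, semidefinite rounding realizes $(1-t)I+tR'$ for every correlation matrix $R'$ when $t\le c/\log n$ [8]. This fails for some $R'$ when $t=C/\log n$ [9]. The inverses of these matrices have diagonal at most $1/(1-t)$, so Proposition 1 recovers the first statement, and the second shows that the order of $\kappa$ is optimal. The earlier inner bound keeps all eigenvalues above $1-t$, whereas Proposition 1 admits eigenvalues of order $(\log n)/n$.

### C. A Dimension-Free Converse

In general, some variables are too predictable to be rounded. They can be confined to a set whose size does not depend on $n$.

**Proposition 2:** There is an absolute constant $C$ with the following property. If $M\succ0$ has unit diagonal and determinant $\delta$, then there is a set $S\ni0$ with $|S|\le C\delta^{-6}$ such that $M$ is realizable if and only if $M_{SS}$ is. In that case,

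$$H^*(M)\ge n\log2-C\delta^{-6}.$$

*Proof:* Put $L=\log(1/\delta)$, $\zeta=1/12$, $b=\zeta^3/32$ and $\eta=b/(C_0(1+L))$, where $C_0$ is a large constant. Let $S_0$ consist of $0$ and all $j$ with $M_{j|V\setminus j}<1-\eta$. By Lemma 1, $|S_0|\le1+2eL/(\eta\delta)$.

For any $S\supseteq S_0$ we have $r_j\le\eta$ and $\sum_j r_j\le L$. Since $e^{-b/r}/r$ increases on $(0,b]$,

$$\sum_je^{-b/r_j}\le \frac L\eta e^{-b/\eta}\le \frac{e^{-1-L}}{8}.$$

Thus condition (b) holds.

To obtain (a), start from $S_0$ and repeatedly add any $j$ for which $\max_x|m_j(x)|>5/6$. Let $\Lambda(S)$ be the maximum leverage over all spin vectors. Averaging over these vectors gives $\Lambda(S)\ge\operatorname{tr}M_{SS}^{-1}\ge|S|$.

When $j$ is added, write $\rho=\rho_{j|S}$. By (3), $\sqrt{\rho\Lambda(S)}>5/6$, and so $|x_j-m_j(x)|\le2.2\sqrt{\rho\Lambda(S)}$. The leverage of $x$ increases by $(x_j-m_j(x))^2/(1-\rho)$. Therefore

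$$\Lambda(S\cup j)\le\Lambda(S)\Big(1+\frac{4.84\rho}{1-\rho}\Big)\le\Lambda(S)(1-\rho)^{-4.84}.$$

It follows that $\Lambda(S)(\det M_{SS})^{4.84}$ never increases. By Lemma 1, its initial value is at most $e|S_0|$. The final set thus has size at most $e|S_0|\delta^{-4.84}=O(\delta^{-6})$, and Lemma 2 completes the proof. □

## IV. The Log-Determinant Threshold

Proposition 2 is uninformative for determinants below $n^{-1/6}$, mainly because the maximum leverage can greatly exceed $|S|$. To reach $1/n$, we reweight the distribution slightly, so that all leverages are at most some number $k\ge|S|$ while each remaining variable has explained variance below $1/k$. Then (3) gives condition (a). The weights and the set $S$ must be chosen together, which we do by making $S$ fractional.

### A. Fractional Principal Minors

For $\tau\in[0,1]^V$ and $D=\operatorname{diag}(\tau)$, define, as in [12],

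$$M^\tau=D^{1/2}MD^{1/2}+I-D,\qquad F(\tau)=\log\det M^\tau.$$

At an indicator vector we have $F(1_S)=\log\det M_{SS}$.

**Lemma 3:** Let $M\succ0$ have unit diagonal. Each function $-\partial_jF$ is nonnegative, and is nondecreasing in every coordinate. In particular, $\log\det M\le F\le0$, and

$$F(\sigma)-F(\sigma+d)\le F(\tau)-F(\tau+d)\quad\text{if }0\le\sigma\le\tau\le\tau+d\le1. \tag{5}$$

Moreover, $-\partial_jF(\tau)\ge\rho_{j|S}$ whenever $\tau\ge1_S$ and $j\notin S$.

*Proof:* Put $N=M-I$. Then $\det M^\tau=\det(I+DN)$ is positive and is affine in each $\tau_j$. The matrix $G=N(I+DN)^{-1}$ is symmetric, and differentiation gives $\partial_jF=G_{jj}$ and $\partial_i\partial_jF=-G_{ij}^2$.

Finally, $\partial_jF(0)=0$, and for $j\notin S$ the affine dependence on $\tau_j$ gives $\partial_jF(1_S)=M_{j|S}-1$. □

### B. Reweighting

**Lemma 4 [Reweighting]:** Fix $\alpha\in(0,1/4)$, and let $n$ be sufficiently large. Put $\epsilon=n^{-\alpha/2}$ and $\eta=(\log n)^{-2}$. Let $p$ have support $\Omega$ and satisfy $\delta:=\det M(p)\ge1/n$. Define

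$$\mathcal Q=\{(1-\epsilon)p+\epsilon p' : p'\text{ is a distribution on }\Omega\}.$$

Then there are $q\in\mathcal Q$, a set $S\ni0$ with

$$|S|\le2n^{\alpha}\,\delta^{-(1+\alpha)/(1-\alpha)},$$

and an ordering of $T=V\setminus S$, such that the quantities computed from $M(q)$ satisfy

$$|m_j(x)|\le1-\alpha/4\quad\text{and}\quad r_j\le2\eta\qquad\text{for all }j\in T,\ x\in\Omega.$$

The proof is in Appendix C.

### C. Entropy Above the Threshold

Reweighting changes the moments. The exponential form of an MRF allows us to transfer the conclusion back to the original ones.

**Theorem 1:** For every $\beta\in(0,1)$ there is a constant $C_\beta$ such that every $M\in\mathrm{MARG}(K_n)$ with $\det M\ge n^{-1+\beta}$ satisfies

$$H^*(M)\ge n\log2-C_\beta\,n^{1-\beta/8}.$$

*Proof:* We may take $n$ large. For $0<t<1$, the matrix $tM+(1-t)I$ is interior, and its determinant is at least $\det M$. By upper semicontinuity, we may therefore assume that $M$ is interior. Let $p^*=2^{-n}e^f$ be the maximizer in (1), and put

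$$\Delta:=n\log2-H^*(M)=\mathbb E_{p^*}f.$$

Let $p$ be $p^*$ conditioned on $\Omega=\{f\ge-5\log n\}$. Then $\mathbb E_pf\ge\Delta$ and $p^*(\Omega^c)\le n^{-5}$. Lemma 1 gives $M\succeq I/(en)$, so

$$M(p)\succeq M-n^{-5}(n+1)I\succeq(1-n^{-2})M.$$

Hence $\det M(p)\ge\frac12n^{-1+\beta}$.

Apply Lemma 4 with $\alpha=\beta/4$. Since $(1-4\alpha)(1+\alpha)\le(1-2\alpha)(1-\alpha)$, we obtain $|S|=O(n^{1-\alpha})$. Since $M(q)\succeq(1-\epsilon)M(p)$, we also have

$$\lambda_{\min}(M(q))\ge\frac1{2en},\qquad -\log\det M(q)=O(\epsilon n).$$

Draw $X_S$ from $q$ and take $\zeta=\alpha/8$. Condition (a) of Lemma 2 holds by Lemma 4. Condition (b) holds because $r_j\le2/\log^2n$ and $n$ is large. We obtain a distribution $\tilde q$ with $M(\tilde q)=M(q)$ and

$$n\log2-H(\tilde q)=O_\beta(n^{1-\alpha/2}).$$

The relative entropy of $\tilde q$ with respect to $p^*$ is nonnegative, and $f$ is quadratic. Therefore

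$$n\log2-H(\tilde q)\ \ge\ \mathbb E_{\tilde q}f\ =\ \mathbb E_qf\ \ge\ (1-\epsilon)\Delta-5\epsilon\log n.$$

It follows that $\Delta=O_\beta(n^{1-\beta/8})$. □

The theorem includes the boundary of the polytope, so it also counts ground states. If the maximizers of a quadratic function on $\{-1,+1\}^n$ support any distribution with covariance determinant at least $n^{-1+\beta}$, then there are $2^{(1-o(1))n}$ of them.

## V. Entropy Collapse at the Threshold

**Theorem 2:** There is a constant $c>0$ such that, for all large $n$, some $M\in\mathrm{MARG}(K_n)$ satisfies

$$\det M\ge c/n\qquad\text{and}\qquad H^*(M)\le6\log n+10.$$

By upper semicontinuity, nearby interior points satisfy the same bounds with slightly different constants. These points correspond to pairwise MRFs with finite couplings.

The idea is that a single linear equation can determine almost all of the variables, at the price of a singular covariance matrix. We make the equation fail on an event of probability $1/n$, by an amount that is forced.

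*Proof:* We use $\{0,1\}$-valued bits, converted to spins when forming moment matrices. Put $d=\lceil2\log_2n\rceil+2$ and $w=n-4d-5$.

*1) Arithmetic variables.* Let $x$ consist of the binary digits of two integers $u,v\in[0,2^d)$, a vector $y\in\{0,1\}^d$, and the digits of an integer $z\in[0,2^{w+d})$. Given integers $\omega_0,\dots,\omega_d\in[0,2^w)$, define the affine function

$$\gamma(x)=2^{-w-d}\Big[2^w(u+v)+\omega_0+\sum_{i=1}^d\omega_iy_i-z\Big].$$

Its maximum $\gamma^*$ is at most $2+(d+1)2^{-d}\le9/4$. Let $x^*$ be a maximizer.

Let $p_0$ draw $(u,v,y)$ uniformly, and then choose the unique $z$ for which $\gamma(x)$ is an integer. Under $p_0$ we have $\gamma\in\{0,1,2\}$. Each of the values $0$ and $1$ has probability at least $1/16$, as we see by taking $u/2^d$ and $v/2^d$ both in $[0,1/4)$ or both in $[1/2,3/4)$.

The top $d$ digits of $z$ are uniform given $(u,y)$, and also given $(v,y)$. The low $w$ digits depend only on $y$. Thus every nonzero off-diagonal entry of $M(p_0)$ pairs a low digit with the constant, with some $y_i$, or with another low digit.

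If the $\omega_i$ are independent and uniform, then the residues $\omega_0+\sum_i\omega_iy_i \bmod 2^w$ are uniform and pairwise independent across $y$. Each of these entries then has mean square $2^{-d}$. We may therefore fix $\omega$ so that $\|M(p_0)-I\|_F^2\le n^22^{-d}\le1/4$. Using $s-1-\log s\le(s-1)^2$ for $s\ge1/2$, we get

$$M(p_0)\succeq I/2,\qquad\det M(p_0)\ge e^{-1/4}. \tag{6}$$

*2) Control variables.* The remaining five bits are $a=(s_1,s_2,b_1,b_2,b_3)$. Define

$$t(a)=3(s_1+s_2)-b_1-b_2-b_3,\qquad g=3-\gamma^*\ge3/4,$$

$$Q(x,a)=\big(t(a)-\gamma(x)\big)^2-g^2s_1s_2.$$

If $s_1s_2=1$, then $t(a)\ge3$. Hence the quadratic polynomial $Q$ is nonnegative at every binary point.

Define $p$ as follows. On an event $E$ of probability $1/n$, set $x=x^*$ and $a=(1,1,1,1,1)$. Otherwise, draw $x$ from $p_0$, and draw $a$ uniformly subject to $s_1s_2=0$ and $t(a)=\gamma(x)$. Let $M=M(p)$.

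*3) Entropy.* We have $Q=0$ almost surely under $p$. Every distribution with moment matrix $M$ therefore has $\mathbb EQ=0$, and is supported on $\{Q=0\}$. On this set $\gamma(x)=t(a)-gs_1s_2$, so $z$ is determined by $(u,v,y,a)$. Thus

$$H^*(M)\le(3d+5)\log2\le6\log n+10.$$

*4) Determinant.* Replace $a$ by $(t,a')$, where $a'=(s_1,b_1,b_2,b_3)$. This changes the determinant by a constant factor. We expand it through successive Schur complements, in the order $x,t,a'$.

By (6), the factor belonging to $x$ is at least $(1-1/n)^ne^{-1/4}$.

Next, $t=\gamma(x)+g1_E$. By (6), every affine function $\varphi$ satisfies $\varphi(x^*)^2\le2n\,\mathbb E_{p_0}\varphi^2$. The factor belonging to $t$ is therefore

$$g^2\min_\varphi\mathbb E_p\big(1_E-\varphi(x)\big)^2\ \ge\ g^2\min_{\xi\in\mathbb R}\Big\{\frac{\xi^2}{4n}+\frac{(1-\xi)^2}{n}\Big\}=\frac{g^2}{5n}.$$

Finally, let $C_i$ be the covariance of $a'$ when $a$ is uniform on $\{s_1s_2=0,\ t=i\}$. The Schur complement of $a'$ dominates $\mathbb E\operatorname{cov}(a'\mid x,t)\succeq(C_0+C_1)/32$. The differences of points within the sets for $i=0$ and $i=1$ include

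$$(1,0,1,1,1),\quad(0,1,1,1,1),\quad(0,0,1,-1,0),\quad(0,0,0,1,-1).$$

These span the hyperplane $t=0$, so $C_0+C_1$ is a fixed positive definite matrix. Multiplying the three factors gives $\det M\ge c/n$. □

The example has two further consequences. First, concavity of $\log\det$ shows that the right side of (2) is here at least $\frac n2\log(2\pi e/3)-O(\log n)$. Since that side never exceeds $\frac n2\log(2\pi e/3)$, we have determined the worst-case slack of the Gaussian bound to within $O(\log n)$.

Second, take independent copies of one large fixed example. For every $\varepsilon>0$, this gives arbitrarily large moment matrices with $H^*(M)\le\varepsilon n$, whose covariance has condition number bounded in terms of $\varepsilon$ alone. Good conditioning therefore cannot replace the hypothesis of Theorem 1.

## VI. Discussion

A covariance determinant polynomially larger than $1/n$ forces a pairwise MRF to have almost full entropy, while a determinant of order $1/n$ permits almost none. The determinant also controls the marginal polytope, since it bounds the size of the submatrix that decides realizability.

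Some quantitative questions remain. We have located the threshold only within a factor $n^{o(1)}$. Padding the example of Theorem 2 with independent spins shows that the exponent six in Proposition 2 cannot be reduced below one; we do not know whether $1+o(1)$ holds in that dimension-free form. Finally, our example uses couplings of exponentially different sizes, and the threshold may be much lower for bounded couplings.

## Appendix

### A. Proof of Lemma 1

Put $\psi(t)=t-1-\log t\ge0$. In terms of the eigenvalues $\lambda_i$ of $\Sigma$,

$$\ell=\sum_i\psi(\lambda_i)+\sum_i(1-\lambda_i),$$

and the second sum is nonnegative. Hence $-1-\log\lambda\le\psi(\lambda)\le\ell$.

We have $(1-t)^2/t\le2\psi(t)/\min(t,1)$ and $\lambda\le1$. Therefore

$$\sum_j\big((\Sigma^{-1})_{jj}-1\big)=\sum_i\frac{(1-\lambda_i)^2}{\lambda_i}+\sum_i(1-\lambda_i)\le\frac{2\ell}\lambda.$$

Each term on the left is nonnegative, and exceeds $\eta$ if $\Sigma_{j|U\setminus j}<1-\eta$. This proves the case $a=0$.

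For general $a$, apply this case to $(\Sigma+aI)/(1+a)$. Its smallest eigenvalue is $(\lambda+a)/(1+a)$, and by concavity its negative log-determinant is at most $\ell/(1+a)$. □

### B. Proof of Lemma 2

Number the elements of $T$ in order, and write $\lambda=\lambda_{\min}(\Sigma)\le1$. Condition (b) implies $r_j\le\zeta^3/64$.

*1) Construction.* For $j>i$ we maintain predictions

$$\phi_j^{(i)}=m_j+\sum_{l\le i}c_{jl}\chi_ld_l,$$

with deterministic coefficients $c_{jl}$. Here $\chi_i$ indicates the event that $|\phi_j^{(l)}-m_j|\le\zeta/2$ for all $l<i$ and $j>l$.

At step $i$, draw the spin $X_i$ with conditional mean $\phi_i^{(i-1)}$, and set

$$d_i=X_i-\phi_i^{(i-1)},\qquad w_i=\mathbb E[\chi_id_i^2],\qquad u_i=\mathbb E[(1-\chi_i)d_i^2],$$

$$c_{ii}=1,\qquad c_{ji}=\frac1{w_i}\Big(\Sigma_{ji}-\sum_{l<i}c_{jl}c_{il}w_l\Big)\quad(j>i). \tag{7}$$

The variables $\chi_ld_l$ and $(1-\chi_l)d_l$ are mutually orthogonal, and are orthogonal to all functions of $X_S$. Moreover,

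$$X_i-m_i=(1-\chi_i)d_i+\sum_{l\le i}c_{il}\chi_ld_l. \tag{8}$$

Since $X_i^2=1$, it follows that

$$u_i+\sum_{l\le i}c_{il}^2w_l=1-\mathbb Em_i^2=\Sigma_{ii}. \tag{9}$$

*2) Validity.* We show by induction that each step is well defined, with $w_i\ge\zeta/2$ and $u_i\le\lambda/2$. Suppose that this holds for the steps in $P=\{1,\dots,i\}$, where $i\ge0$.

By (7) and (9), the coefficients form a Cholesky factorization of $\Sigma_{PP}-\operatorname{diag}(u)$, and this matrix dominates $\Sigma_{PP}/2$. Hence, for $j>i$,

$$\sum_{l\le i}c_{jl}^2w_l=\Sigma_{jP}\big(\Sigma_{PP}-\operatorname{diag}(u)\big)^{-1}\Sigma_{Pj}\le2r_j. \tag{10}$$

Thus $\sum_lc_{jl}^2\le4r_j/\zeta$, and each increment of $\phi_j$ has size at most $4\sqrt{r_j/\zeta}\le\zeta/2$. A prediction moves only while it is within $\zeta/2$ of $m_j$. By (a), all predictions therefore lie in $[-1+\zeta,1-\zeta]$. The next spin can be drawn, and its conditional variance lies in $[\zeta,1]$.

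Each $\phi_j$ is a martingale whose $l$th increment has conditional range at most $2|c_{jl}|$. Hoeffding's maximal inequality and (b) give

$$\mathbb P(\chi_{i+1}=0)\le2\sum_j\exp\{-\zeta^3/(32r_j)\}\le\lambda/4.$$

Hence $u_{i+1}\le\lambda/4$ and $w_{i+1}\ge3\zeta/4$, which completes the induction.

*3) Moments and entropy.* By (7)–(9), the vector $X_T-m$ has covariance $\Sigma$ and is orthogonal to $X_S$. Thus $X$ has moment matrix $M$.

On $[-1+\zeta,1-\zeta]$ we have $h''\ge-1/\zeta$. Taylor's theorem, the martingale property and (10) give

$$\mathbb Eh(\phi_j^{(j-1)})\ge\mathbb Eh(m_j)-r_j/\zeta.$$

The chain rule now yields the first inequality in (4).

For the second, use $h(u)\ge\log2-u^2$. The numbers $1-\mathbb Em_j^2-r_j$ are the successive Schur complements of $\Sigma$, so

$$\sum_j(\mathbb Em_j^2+r_j)\le-\log\det\Sigma\le-\log\det M. \qquad\square$$

### C. Proof of Lemma 4

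Write $F_q$ for the function $F$ associated with $M(q)$. It is concave in $q$. Put

$$L=\log(1/\delta)\le\log n,\qquad \Psi(\tau)=\max_{q\in\mathcal Q}F_q(\tau),\qquad k(\tau)=n^\alpha+\sum_j\tau_j.$$

Choose $\tau\in[0,1]^V$ with $\tau_0=1$ to minimize

$$\Psi(\tau)+\alpha F_p(\tau)+(1-\alpha)\log k(\tau). \tag{11}$$

Let $S=\{j:\tau_j=1\}$ and $k=k(\tau)$. Comparison with $1_{\{0\}}$ gives

$$|S|\le k\le(n^\alpha+1)\,\delta^{-(1+\alpha)/(1-\alpha)}.$$

We may assume that $T$ is nonempty.

*1) Explained variances.* Let $\mathcal Q^*$ be the compact convex set of distributions attaining $\Psi(\tau)$. The function $F_q$ and its gradient are jointly continuous in $(\tau,q)$. By Danskin's theorem [14], the derivative of $\Psi$ in a direction $d$ is therefore $\max_{q\in\mathcal Q^*}\langle d,\nabla F_q(\tau)\rangle$. For every probability vector $d$ on $T$, minimality in (11) gives

$$\min_{q\in\mathcal Q^*}\langle d,-\nabla F_q(\tau)\rangle+\alpha\langle d,-\nabla F_p(\tau)\rangle\le\frac{1-\alpha}k.$$

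Both terms are nonnegative. Hence

$$-\partial_jF_p(\tau)\le\frac1{\alpha k}\qquad(j\in T), \tag{12}$$

and Lemma 3 gives $\min_{q\in\mathcal Q^*}\sum_jd_j\rho_{j|S}(q)\le(1-\alpha)/k$.

The last sum is linear in $d$, and is continuous and convex in $q$. The minimax theorem provides a single $q_0\in\mathcal Q^*$ with

$$\rho_{j|S}(q_0)\le(1-\alpha)/k\qquad\text{for all }j\in T. \tag{13}$$

*2) Leverages.* Put $J=(M(q_0)^\tau)^{-1}$ and $\Lambda(x)=x^TD^{1/2}JD^{1/2}x$. Since $J_{jj}\ge1$,

$$\mathbb E_{q_0}\Lambda=n+1-\sum_j(1-\tau_j)J_{jj}\le\sum_j\tau_j.$$

The function $\Lambda$ is the gradient of $q\mapsto F_q(\tau)$ at $q_0$. Concavity therefore gives

$$\mathbb E_{q_0}\Lambda-\mathbb E_p\Lambda\le F_{q_0}(\tau)-F_p(\tau)\le L.$$

Write $q_0=(1-\epsilon)p+\epsilon p'$. Optimality of $p'$ implies $\Lambda(x)\le\mathbb E_{p'}\Lambda$ on $\Omega$. Thus, for every $x\in\Omega$,

$$x_S^TM(q_0)_{SS}^{-1}x_S\le\Lambda(x)\le\mathbb E_{q_0}\Lambda+\frac{1-\epsilon}\epsilon L\le k. \tag{14}$$

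*3) Determinants of larger sets.* For $U\subseteq T$, let $\tau^U$ be $\tau$ with the coordinates in $U$ raised to one. Minimality in (11) gives

$$\big[\Psi(\tau)-\Psi(\tau^U)\big]+\alpha\big[F_p(\tau)-F_p(\tau^U)\big]\le(1-\alpha)\log(1+|U|/k). \tag{15}$$

Both brackets are nonnegative.

Let $\sigma$ equal $\tau$ on $S\cup U$ and vanish elsewhere. By (12) and Lemma 3,

$$F_p(1_S)-F_p(\sigma)\le\frac{\min(|U|,k)}{\alpha k}\le\frac2\alpha\log(1+|U|/k).$$

By (5), $F_p(\sigma)-F_p(1_{S\cup U})\le F_p(\tau)-F_p(\tau^U)$. Adding these bounds and using (15), we obtain

$$-\log\det M(p)_{U|S}\le\frac3\alpha\log(1+|U|/k). \tag{16}$$

*4) Halving.* Put $\theta=\eta/k$. We claim that for every nonempty $U\subseteq T$ there is $q_U\in\mathcal Q$ such that

$$\big(M(p)+\theta M(q_U)\big)_{j|(S\cup U)\setminus j}\ge1-\eta \tag{17}$$

for at least half of the indices $j\in U$. Put $K=n^{\alpha^2/6}$. All asymptotic estimates below are uniform in $p$ and $U$.

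If $|U|\le Kk$, take $q_U=p$ and apply Lemma 1 to $M(p)_{U|S}$ with $a=0$. By (16), the number of failures of (17) is at most

$$\frac{6e}{\alpha\eta}\cdot\frac{|U|}k\,(1+K)^{3/\alpha}=o(1)\,|U|,$$

since $K^{3/\alpha}=n^{\alpha/2}$ and $k\ge n^\alpha$.

If $|U|>Kk$, let $q_U$ attain $\Psi(\tau^U)$. Put

$$B=\{j\in U:\tau_j>1/2\},\qquad W=U\setminus B,\qquad \Gamma=M(q_U)_{W|S\cup B}.$$

Note that $|B|\le2k=o(1)|U|$. Writing $F=F_{q_U}$ and using monotonicity and (5), we have

$$\begin{aligned}\Psi(\tau)-\Psi(\tau^U)&\ge F(\tau^U-\tfrac121_W)-F(\tau^U)\\&\ge F(1_{S\cup B}+\tfrac121_W)-F(1_{S\cup U})\\&=\log\det\tfrac12(I+\Gamma)-\log\det\Gamma.\end{aligned}$$

The function $\log\frac{1+t}{2t}+\frac{t-1}2$ is nonnegative for $t>0$, and $\operatorname{tr}\Gamma\le|W|$. The last line is therefore at least $-\log(2\lambda_{\min}(\Gamma))-1/2$. By (15),

$$\lambda_{\min}(\Gamma)\ge\frac18\Big(\frac k{|U|}\Big)^{1-\alpha},\qquad\text{so}\qquad\theta\Gamma\succeq aI\ \text{ with }\ a=\frac{\eta K^\alpha}{8|U|}.$$

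Concavity and homogeneity of Schur complements give

$$\big(M(p)+\theta M(q_U)\big)_{W|S\cup B}\succeq M(p)_{W|S\cup B}+aI.$$

By Lemma 1, the number of failures of (17) in $W$ is at most

$$\frac{2L}{\eta a}=\frac{16L\,|U|}{\eta^2K^\alpha}=o(1)\,|U|.$$

This proves the claim.

*5) The ordering and the final distribution.* Let $U_0=T$, and let $U_{l+1}$ be the set of indices in $U_l$ that fail (17) for $U=U_l$. Then $U_s$ is first empty for some $s\le\log_2n+1$. Order $T$ so that each $U_{l+1}$ precedes $U_l\setminus U_{l+1}$, and define

$$q=(1-s\theta)q_0+\theta\sum_{l<s}q_{U_l}\in\mathcal Q.$$

For each $l<s$,

$$M(q)\succeq(1-s\theta)(1-\epsilon)\big(M(p)+\theta M(q_{U_l})\big).$$

The predecessors of any $j\in U_l\setminus U_{l+1}$ lie in $U_l$. By (17), its error variance given $S$ and these predecessors is at least $(1-s\theta)(1-\epsilon)(1-\eta)\ge1-2\eta$. Hence $r_j\le2\eta$.

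Finally, $s\theta=o(1/k)$. By (13) and convexity,

$$\rho_{j|S}(q)\le\frac{1-\alpha}k+s\theta=\frac{1-\alpha+o(1)}k.$$

By (14), the leverages under $q$ are at most $k/(1-s\theta)$ on $\Omega$. Inequality (3) now gives $m_j(x)^2\le1-\alpha+o(1)$, so $|m_j(x)|\le1-\alpha/4$ for large $n$. □
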